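# A Phase Transition for MMD-FUSE: Sharp Limits on Fusing Kernels Without Normalisation

Claude

*Autonomous unpublished manuscript*

## Abstract

The MMD-FUSE two-sample test combines kernels through a soft maximum, whose inverse temperature $\lambda$ is taken proportional to the sample size $n$. We show that the constant of proportionality decides the polynomial rate of the un-normalised test. For kernels bounded by one, the critical value is $\lambda=n/4$. Below it, we prove a converse to the KL-regularised power guarantee of Biggs, Schrab and Gretton, and identify the best possible price of the KL divergence as $1/\lambda-4/n$. The best adaptive $L^2$ separation rate over Sobolev balls, among all fixed priors on kernels, is then exactly $(\log\log n/n)^{s/(2s+d)}$. At and above the critical value, one fixed prior attains $(\sqrt{\log\log n}/n)^{2s/(4s+d)}$, which no test can improve. The normalised test attains this faster exponent even well below the critical value, so normalisation gives a polynomial gain.

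## 1 Introduction

The power of a test based on the Maximum Mean Discrepancy (MMD) depends on its kernel. Biggs, Schrab and Gretton (2023), cited below as BSG, avoid choosing one kernel by placing a prior $\pi$ on kernels and taking a log-sum-exp of the MMD estimates. They study an un-normalised statistic, FUSE-1, and a normalised one, FUSE-N. For $\lambda\asymp n$, both are powerful once some mixture $\rho$ of kernels has squared MMD above a constant times $(1+\mathrm{KL}(\rho,\pi))/n$.

This guarantee is the same for the two statistics, although FUSE-N does much better in practice. BSG leave open both an explanation of this gap and the derivation of $L^2$ separation rates. We address these questions by determining how far their guarantee for FUSE-1 can be improved. The answer depends on the constant hidden in $\lambda\asymp n$.

**Optimality in MMD.** Separation of order $n^{-1/2}$ is minimax for the MMD of a given kernel (Kim and Schrab, 2023). Schrab (2025) gives guarantees for pooled kernels with logarithmic dependence on the error probabilities. Minimax lower bounds concern the hardest alternative at a given distance, so they allow FUSE-1 to detect many alternatives which violate the KL condition. Our first result shows that, at high temperature, it detects no such local alternative.

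**Optimality in $L^2$.** A single fixed kernel is suboptimal against smooth alternatives (Balasubramanian et al., 2021; Hagrass et al., 2024). Those arguments concern one quadratic statistic, and do not cover an exponential average over infinitely many kernels. Shrinking bandwidths or spectral regularisation restore the exponent $2s/(4s+d)$, with an iterated logarithm paid for adaptation (Li and Yuan, 2019; Schrab et al., 2023; Hagrass and Sriperumbudur, 2026). The optimal adaptive factor $\sqrt{\log\log n}$ goes back to Spokoiny (1996) and Ingster (2000). These rates are known; our contribution is to determine when fusing can reach them.

**The Curie–Weiss Model.** For a kernel built from a $\pm1$-valued function, the exponentiated MMD is essentially a Curie–Weiss weight in the sample labels. We use the classical Hubbard–Stratonovich transform and the critical scale found by Ellis and Newman (1978). Mukherjee et al. (2018) showed that criticality helps detection when the *data* follow this model. Here the data are independent, and the transition comes from the statistic.

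**Outline and Contributions.** Section 2 fixes the setting. Section 3 gives the converse and shows that its constant is optimal. Section 4 establishes the phase transition, and Section 5 shows the effect of normalisation. Writing $\lambda=\theta n/4$ and $\ell_n=\log\log n$, the adaptive Sobolev rates are as follows.

| Test | Range | Rate | Status |
|---|---|---|---|
| FUSE-1, best fixed prior | $0<\theta<1$ | $r_{\rm slow}=(\ell_n/n)^{s/(2s+d)}$ | matching bounds |
| FUSE-1, best fixed prior | $\theta\ge1$ | $r_{\rm opt}=(\sqrt{\ell_n}/n)^{2s/(4s+d)}$ | matching bounds |
| FUSE-N, histogram prior | $0<\theta\le1/4$ | $r_{N}=(\ell_n/n)^{2s/(4s+d)}$ | upper bound |

## 2 Background

**Two-Sample Testing.** We observe independent samples $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_n\sim q$, with $n\ge2$, and test $p=q$. Set $N=2n$ and write $Z=(Z_1,\dots,Z_N)$ for the concatenated sample.

**Distributions Over Kernels.** All kernels are positive semidefinite with $k(x,x)\le1$; another common bound can be absorbed into $\lambda$. Their Hilbert spaces are separable and $(k,x,y)\mapsto k(x,y)$ is measurable. Priors do not depend on the data, as in the power theorems of BSG. A prior is *fixed* if it also does not depend on $n$.

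The mean kernel of a distribution $\rho$ is $K_\rho=\mathbb E_{k\sim\rho}k$. By the Donsker–Varadhan equality,
$$
\Lambda(\lambda'):=\log\mathbb E_{k\sim\pi}\,e^{\lambda'\mathrm{MMD}_k^2(p,q)}
=\sup_\rho\big\{\lambda'\,\mathrm{MMD}^2_{K_\rho}(p,q)-\mathrm{KL}(\rho,\pi)\big\}.
$$

**The Fused Statistics.** Let $M_k$ be the unbiased two-sample U-statistic for $\mathrm{MMD}_k^2$, and let $\widehat N_k=\frac1{n(n-1)}\sum_{a\ne a'}k(Z_a,Z_{a'})^2$. FUSE-1 and FUSE-N are $\lambda^{-1}\log F$ and $\lambda^{-1}\log F_N$, where
$$
F=\mathbb E_{k\sim\pi}\,e^{\lambda M_k},\qquad F_N=\mathbb E_{k\sim\pi}\,e^{\lambda M_k/\sqrt{\widehat N_k}},\qquad \lambda=\frac{\theta n}4,
$$
with $0/0=0$. The null bound behind the FUSE-1 guarantee (BSG, Theorems 2 and 5) requires $\theta<1/(2\sqrt2)$.

**Permutation Tests.** Draw independent uniform permutations $\sigma_1,\dots,\sigma_B$, where $B+1\ge2/\alpha$. The FUSE-1 test rejects if
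$$
U=\frac{1+\#\{b:F(\sigma_bZ)\ge F(Z)\}}{B+1}\le\alpha,
$$
and FUSE-N is calibrated in the same way. This is the quantile test of BSG. Under the null, $\mathbb P(U\le u)\le u$ for every $u\ge 0$ (Hemerik and Goeman, 2018).

**Sobolev Alternatives.** Let $\mathcal S_s$ contain the pairs of densities on $[0,1]^d$, bounded by $2$, whose difference $f$, extended by zero, satisfies
$$(2\pi)^{-d}\int\|\xi\|^{2s}|\hat f(\xi)|^2\,d\xi\le1.$$
Fix $d/2<s_-<s_+$.

- A test *attains* a rate $r(s)$ if, for each $\beta>0$, there is $C_1$ with the following property. For all large $n$ and all $s\in[s_-,s_+]$, its power is at least $1-\beta$ whenever $(p,q)\in\mathcal S_s$ and $\|p-q\|_2\ge C_1r(s)$.
- A test *cannot beat* $r(s)$ if there are $c>0$, $s_n\in[s_-,s_+]$ and $(p_n,q_n)\in\mathcal S_{s_n}$, with $\|p_n-q_n\|_2\ge c\,r(s_n)$, against which its power is at most $\alpha+o(1)$.

## 3 A Converse to the Power Guarantee

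For $\theta<1$, define
$$
\lambda_*=\frac{\lambda}{1-\theta},\qquad\text{so that}\qquad\frac1{\lambda_*}=\frac1\lambda-\frac4n .
$$
We consider alternatives near a reference distribution $\mu$. The sensitivity of the prior at $\mu$ is
$$
\nu=\sup\Big\{\iint K_\pi(x,y)e(x)e(y)\,d\mu(x)\,d\mu(y):\ |e|\le1,\ \int e\,d\mu=0\Big\}\le1 .
$$
This is positive as soon as the mean kernel detects one bounded perturbation of $\mu$.

**Theorem 1 (Converse).** *Fix $\theta\in(0,1)$ and $\omega>1$. There are $C,\zeta>0$, depending only on $\theta$ and $\omega$, such that the following holds for all $n,B,\alpha,\pi,\mu,p,q$ with $\nu>0$. If $p$ and $q$ are within total variation distance $\delta$ of $\mu$, then*
$$
\mathbb P_{p\times q}(\text{FUSE-1 rejects})\le\alpha+C\nu^{-1/10}\big(\Lambda(\omega\lambda_*)+\delta+n^{-1/2}\big)^{\zeta}.
$$

**Theorem 2 (Optimality of $\lambda_*$).** *Fix $\theta\in(0,1)$ and $\omega\in(0,1)$, and let $\mu$ be uniform on $[0,1]$. There are priors $\pi_n$ with $\nu\ge1/2$, and alternatives with $\delta\to0$ and $\Lambda(\omega\lambda_*)\to0$, against which the power of FUSE-1 tends to one.*

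**Discussion.** Suppose $\nu$ is bounded below and $\delta\to0$. By Theorem 1, power bounded away from $\alpha$ requires, for some $c>0$ and all large $n$,
$$
\exists\rho:\quad \mathrm{MMD}^2_{K_\rho}(p,q)\ \ge\ \frac1\omega\Big(\frac1\lambda-\frac4n\Big)\big(\mathrm{KL}(\rho,\pi)+c\big).
$$
This has the form of the sufficient condition in BSG. Their guarantee is therefore tight up to constants for each such prior and each local alternative.

The statistic itself charges $1/\lambda$ per unit of KL divergence. Theorem 2 shows that the test can do better than this, by exactly the factor $1-\theta$. The price vanishes as $\theta\uparrow1$, which locates the transition.

## 4 The Phase Transition

We use two fixed priors. A *level-$j$ cell* is a dyadic subcube of $[0,1]^d$ with side $2^{-j}$. For a function $f$ with values in $\{-1,1\}$, the *sign kernel* is $k_f(x,y)=f(x)f(y)$.

**Definition 1.** The *histogram prior* gives mass $1/(j(j+1))$, for $j\ge1$, to the kernel
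$$h_j(x,y)=\mathbf 1\{x,y\text{ lie in the same level-}j\text{ cell}\}.$$
The *sign prior* is the law of $k_f$, with $f$ generated as follows.

1. Draw $i,j,l\ge1$ independently, each taking the value $t$ with probability $1/(t(t+1))$.
2. Draw a pattern $\eta$. With probability $1/2$, it has independent fair signs on the level-$j$ cells. Otherwise it has a fair sign on one uniformly chosen level-$j$ cell and is zero elsewhere.
3. On each level-$(j+l)$ cell, let $f$ be an independent sign with mean $2^{-i}\eta$.

**Theorem 3 (Phase Transition).**

*(a) Fix $0<\theta<1$. For every fixed prior, FUSE-1 cannot beat $r_{\rm slow}$. With the histogram prior it attains $r_{\rm slow}$.*

*(b) Let $\theta\ge1$ be fixed, or vary in a bounded subset of $[1,\infty)$. With the sign prior, FUSE-1 attains $r_{\rm opt}$. No level-$\alpha$ test can beat $r_{\rm opt}$.*

The slow exponent persists under $L^1$ separation, for known smoothness, and for many priors which change with $n$.

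**Theorem 4.** *Fix $\theta\in(0,1)$, $s>0$ and $\epsilon>0$. Let $\pi_n$ be priors with $\nu=n^{-o(1)}$ at the uniform distribution. There are $(p_n,q_n)\in\mathcal S_s$ with*
$$\|p_n-q_n\|_2\ge\|p_n-q_n\|_1\ge c\,n^{-(1+\epsilon)s/(2s+d)}$$
*against which FUSE-1 has power at most $\alpha+o(1)$.*

This covers uniform priors on $n^{o(1)}$ Gaussian or Laplace bandwidths, provided one bandwidth stays constant. Some condition on $\nu$ is necessary: a point mass on a suitably shrinking bandwidth is minimax for known $s$ (Schrab et al., 2023).

**Discussion.** Let $\varepsilon_a=\pm1$ be the sample label of $Z_a$. For a prior on sign kernels, Lemma 2 shows that $F$ equals, within a constant factor, a deterministic multiple of
$$
\mathbb E_{f}\,\mathbb E_{\gamma}\prod_{a=1}^N\big(1+\varepsilon_af(Z_a)\tanh\gamma\big),
$$
where $\gamma$ is the auxiliary field of the Curie–Weiss model at inverse temperature close to $\theta$. This is a Bayes factor for alternatives of relative amplitude $\tanh\gamma$.

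The amplitude is typically of order $n^{-1/2}$ for $\theta<1$, $n^{-1/4}$ for $\theta=1$, and $1$ for $\theta>1$. The means in step 3 let a prior reduce the amplitude at will. The hardest Sobolev alternatives have amplitude about $n^{-2s/(4s+d)}$, which lies between $n^{-1/2}$ and $n^{-1/4}$. They come within reach exactly at the critical point.

## 5 The Effect of Normalisation

**Theorem 5 (FUSE-N).** *Fix $0<\theta\le1/4$. With the histogram prior, FUSE-N attains $r_N$.*

This range includes that of the FUSE-N null bound in BSG, and the rate equals the guarantee for aggregated MMD tests in Schrab et al. (2023).

At these temperatures, Theorems 3(a) and 5 separate the two statistics polynomially. Up to iterated logarithms, separation $r$ requires $r^{-2-d/s}$ samples without normalisation, whichever fixed prior is used. With normalisation, $r^{-2-d/(2s)}$ samples suffice.

On sign kernels, $\widehat N_k=N(N-1)/(n(n-1))$ is constant. FUSE-N with the sign prior and the experimental choice $\lambda=\sqrt{n(n-1)}$ of BSG is thus the FUSE-1 test with $\theta\to2$. By Theorem 3(b), it attains $r_{\rm opt}$.

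## 6 Conclusions

For $\lambda<n/4$, the KL condition describes the local power of FUSE-1 up to constants, and normalisation gives a polynomial gain over every fixed prior. From $\lambda=n/4$ onwards, a suitable prior makes FUSE-1 adaptively minimax without normalisation.

Our results assume equal sample sizes and data-independent priors. The sign prior is a theoretical construction, which we have not evaluated numerically. Two questions remain open: the exact rates when $\theta$ approaches one from below as $n$ grows, and a converse for priors learnt from the pooled sample.

## Overview of Appendices

- **Appendix A** derives the Curie–Weiss representation and a criterion for power.
- **Appendix B** proves Theorem 1.
- **Appendix C** proves Theorem 2.
- **Appendix D** proves the lower bounds in Theorems 3 and 4.
- **Appendix E** proves the upper bounds in Theorems 3 and 5.

Constants $c,C>0$ may change between lines, and never depend on $n$, the prior or the alternative. For $\theta<1$, we write $\chi=\theta/(1-\theta)$.

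## A Representation and Permutation Bounds

A permutation induces labels $\varepsilon\in\{-1,1\}^N$ with $\sum_a\varepsilon_a=0$. A uniform permutation gives uniform balanced labels. We write $F(\varepsilon)$ for the statistic under these labels, and $\mathrm{id}$ for the observed labels.

Set $u_n=1/(2n^2(n-1))$ and $v_n=(2n-1)u_n$. Since $u_n+v_n=1/(n(n-1))$ and $u_n-v_n=-1/n^2$,
$$
M_k=v_n\sum_{a\ne a'}\varepsilon_a\varepsilon_{a'}k(Z_a,Z_{a'})+u_n\sum_{a\ne a'}k(Z_a,Z_{a'}).\tag{1}
$$
Let $\phi_k$ be the feature map of $k$, so that $\|\phi_k\|\le1$. Adding and subtracting the diagonal in the first sum gives
$$
\lambda M_k=\frac{\theta_n}2\|W_k\|^2+R_k,\qquad W_k=\frac1{\sqrt N}\sum_a\varepsilon_a\phi_k(Z_a),\qquad\theta_n=\theta\,\frac{2n-1}{2n-2}.\tag{2}
$$
Here $R_k=\lambda u_n\sum_{a\ne a'}k(Z_a,Z_{a'})-\lambda v_n\sum_ak(Z_a,Z_a)$ does not depend on the labels. It satisfies $|R_k|\le\theta_n$, and changing one observation changes it by at most $C\theta/n$.

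We will often use
$$
x^2/2-x^4/12\le\log\cosh x\le x^2/2,\qquad 1+\varepsilon_a\tanh y=e^{y\varepsilon_a}/\cosh y .
$$

**Lemma 1.** *If $\mathbb E_\sigma F(\sigma Z)\le A$ for every $Z$, then $\mathbb P(U>\alpha\mid Z)\le 2A/(\alpha F(Z))$. The same holds for $F_N$.*

**Proof.** If $U>\alpha$, more than $\alpha B/2$ permuted statistics are at least $F(Z)$. By Markov's inequality, their expected number is at most $BA/F(Z)$. Apply Markov's inequality again. ∎

Let $z_n=\mathbb E\cosh^N\gamma\ge1$ for $\gamma\sim\mathcal N(0,\theta_n/N)$. Let $\Gamma$ be this Gaussian law reweighted by $\cosh^N(\gamma)/z_n$.

**Lemma 2 (Curie–Weiss Representation).** *For a sign kernel $k_f$,*
$$
e^{\theta_n\|W_{k_f}\|^2/2}=z_n\,\mathbb E_{\gamma\sim\Gamma}\prod_a\big(1+\varepsilon_af(Z_a)\tanh\gamma\big).\tag{3}
$$
*Moreover:*

1. *If $k$ is a mean of sign kernels, then $\mathbb E_\sigma e^{\lambda M_k}\le Cz_n$ for every $Z$. The constant depends only on an upper bound for $\theta$.*
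2. *If $\theta_n<1$, then $z_n\le(1-\theta_n)^{-1/2}$.*
3. *If $\theta\ge1$, then $\Gamma(|\tanh\gamma|\ge N^{-1/4}/4)\ge2/5$.*

**Proof.** The left side of (3) is the Gaussian expectation of $\exp(\gamma\sum_a\varepsilon_af(Z_a))$. Factorising the exponential gives (3). Claim 2 follows from $\cosh^N\gamma\le e^{N\gamma^2/2}$.

For claim 1, Jensen's inequality reduces the problem to one sign kernel. Put $t=\tanh\gamma$, and let $\mathbb P_t$ make the labels independent with means $tf(Z_a)$. The average of the product in (3) over balanced labels is
$$
\frac{\mathbb P_t(\sum_a\varepsilon_a=0)}{\mathbb P_0(\sum_a\varepsilon_a=0)}.
$$
The denominator is at least $c/\sqrt n$. Some $n$ of the values $f(Z_a)$ coincide. Conditioning on the other labels bounds the numerator by the largest atom of $\mathrm{Bin}(n,(1+t)/2)$, which is at most $C/\sqrt{n(1-t^2)}$. The ratio is therefore at most $C\cosh\gamma$.

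For $|\gamma|\ge8\theta_n$ we have $\cosh^{N+1}(\gamma)\,e^{-N\gamma^2/(2\theta_n)}\le e^{-N\gamma^2/(4\theta_n)}$. Hence $\mathbb E_\Gamma\cosh\gamma\le\cosh(8\theta_n)+\sqrt2$, and claim 1 follows from (2).

For claim 3, the density of $\Gamma$ is proportional to
$$
e^{N(1-1/\theta_n)\gamma^2/2}\cdot e^{-N(\gamma^2/2-\log\cosh\gamma)}.
$$
The first factor is nondecreasing in $|\gamma|$. The second lies in $[e^{-1/12},1]$ when $|\gamma|\le x:=N^{-1/4}$. Thus $\Gamma(|\gamma|<x/2)\le e^{1/12}\,\Gamma(|\gamma|\ge x/2)$. Finally, $\tanh(x/2)\ge x/4$. ∎

## B Proof of Theorem 1

We couple the sample to a null sample and show that every statistic moves little. We then show that small movements rarely reorder the statistics.

Define $\vartheta\in(\theta,1)$ by $\vartheta/(1-\vartheta)=\omega\chi$, and set
$$
w=\frac{2\vartheta}{\theta+\vartheta}>1,\qquad\zeta_0=\frac{1-1/w}2.
$$
By enlarging $C$ in the theorem, we may assume that $n$ is large enough for $w\theta_n\le\vartheta$.

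Let $\Delta_k=\sqrt{n/2}\int\phi_k\,d(p-q)$. Then
$$
\Lambda:=\Lambda(\omega\lambda_*)=\log\mathbb E_\pi\, e^{\omega\chi\|\Delta_k\|^2/2},\qquad V:=\mathbb E_\pi\|\Delta_k\|^2\le C\Lambda,
$$
where the last bound is Jensen's inequality. For fixed labels, $\mathbb EW_k=\tau(\varepsilon)\Delta_k$ with $\tau(\varepsilon)=n^{-1}\sum_{a\le n}\varepsilon_a\in[-1,1]$. We have $\tau(\mathrm{id})=1$, while uniform balanced labels give $\mathbb E\tau^2=1/(2n-1)$.

### B.1 Exponential Moments

**Lemma 3.** *For independent observations, fixed labels and a fixed vector $v$,*
$$
\mathbb E\,e^{\vartheta\|W_k+v\|^2/2}\le(1-\vartheta)^{-1/2}\exp\Big(\frac{\omega\chi}2\big(\|\mathbb EW_k+v\|^2+1\big)\Big).
$$

**Proof.** The variable $Y=\|W_k+v\|$ has bounded differences $2/\sqrt N$. Hence $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2/2}$ for all real $t$ (McDiarmid, 1989). For an independent standard Gaussian $g$,
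$$
\mathbb Ee^{\vartheta Y^2/2}=\mathbb Ee^{\sqrt\vartheta gY}\le\mathbb Ee^{\sqrt\vartheta g\,\mathbb EY+\vartheta g^2/2}
=(1-\vartheta)^{-1/2}\exp\Big(\frac{\vartheta(\mathbb EY)^2}{2(1-\vartheta)}\Big).
$$
Independence gives $(\mathbb EY)^2\le\|\mathbb EW_k+v\|^2+1$. ∎

### B.2 Coupling to the Null

Couple each $Z_a$ to $Z_a^0\sim\mu$, independently across $a$, with $\mathbb P(Z_a\ne Z_a^0)\le\delta$. A superscript $0$ denotes a quantity computed from $Z^0$. For $t\in\{0,1\}$, define
$$
F_t^0(\varepsilon)=\mathbb E_\pi\exp\Big(\frac{\theta_n}2\|W_k^0+t\Delta_k\|^2+R_k^0\Big),
$$
so that $F_0^0=F^0$.

**Lemma 4.** *If $\Lambda\le1+\omega\chi$, then for fixed labels*
$$
\mathbb E|F(\varepsilon)-F_t^0(\varepsilon)|\le C\big(\delta+(\tau(\varepsilon)-t)^2V\big)^{\zeta_0}.
$$

**Proof.** Let $A$ and $A'$ be the exponents in $F$ and $F_t^0$. Expectations in this proof include $k\sim\pi$.

The labels are balanced, so $W_k^0$ has mean zero. Therefore $W_k-W_k^0-t\Delta_k$ equals $(\tau-t)\Delta_k$ plus a centred sum of independent vectors, whose mean squared norm is at most $4\delta$.

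Both $W_k$ and $W_k^0+t\Delta_k$ have mean squared norm at most $1+V\le C$. Also $\mathbb E|R_k-R_k^0|\le C\delta$. Cauchy–Schwarz gives
$$
\mathbb E|A-A'|\le C\big(\delta+(\tau-t)^2V\big)^{1/2}.
$$
By Lemma 3, $\mathbb Ee^{wA}+\mathbb Ee^{wA'}\le Ce^\Lambda\le C$. Now use $|e^A-e^{A'}|\le\min(1,|A-A'|)(e^A+e^{A'})$. Hölder's inequality bounds the expectation of the right side by $C(\mathbb E|A-A'|)^{1-1/w}$. ∎

### B.3 Near-Ties Are Rare

Let $G^0=F^0(\mathrm{id})-F^0(\varepsilon)$, with $\varepsilon$ uniform, balanced and independent of the data.

**Lemma 5.** *For every $\eta>0$,*
$$\mathbb P(|G^0|\le\eta)\le C(\eta/\nu)^{1/4}+Cn^{-\zeta_0/2}/\eta.$$

**Proof.** We may assume $\eta\le\nu$. Choose $e$ achieving at least $\nu/2$ in the definition of $\nu$, and set $m_k=\int\phi_ke\,d\mu$. Then $\|m_k\|\le1$ and $\mathbb E_\pi\|m_k\|^2\ge\nu/2$.

For $x\in[0,1]$, consider the auxiliary alternative $(1\pm xe/\sqrt N)\mu$. It has $\Delta_k=xm_k$, $\delta\le N^{-1/2}$ and $\Lambda\le\omega\chi/2$. The KL divergence of its whole sample from the null sample is at most $x^2$. By Pinsker's inequality, their total variation distance is at most $x$.

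Let $G_x=F(\mathrm{id})-F(\varepsilon)$ under this alternative, and define
$$
\Phi(x)=\mathbb E_\pi\exp\Big(\frac{\theta_n}2\|W_k^0(\mathrm{id})+xm_k\|^2+R_k^0\Big).
$$
Apply Lemma 4 with $t=1$ to the observed labels, and with $t=0$ to the random labels. Averaging over the latter by Jensen's inequality gives
$$\mathbb E|G_x-\Phi(x)+F^0(\varepsilon)|\le Cn^{-\zeta_0/2}.$$
Consequently,
$$
\mathbb P(|G^0|\le\eta)\le x+\mathbb P\big(|\Phi(x)-F^0(\varepsilon)|\le2\eta\big)+Cn^{-\zeta_0/2}/\eta.\tag{4}
$$

For every null sample, $\Phi''\ge\theta_ne^{-\theta_n}\nu/2$. The set where $\Phi$ is within $2\eta$ of a given number thus consists of at most two intervals, each of length at most $C\sqrt{\eta/\nu}$.

The law of $(Z^0,\varepsilon)$ does not depend on $x$. Averaging (4) over $x\in[0,x_0]$ therefore bounds its first two terms by $x_0+C\sqrt{\eta/\nu}/x_0$. Take $x_0=(\eta/\nu)^{1/4}$. ∎

### B.4 Conclusion of the Proof

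Set $\Xi=\Lambda+\delta+n^{-1/2}$. We may assume $\Xi\le1$. Let $G=F(\mathrm{id})-F(\varepsilon)$ under $(p,q)$. Lemma 4 with $t=0$ gives $\mathbb E|G-G^0|\le C\Xi^{\zeta_0}$. By Lemma 5,
$$
\mathbb P\big(\mathbf 1\{G\le0\}\ne\mathbf 1\{G^0\le0\}\big)\le C(\eta/\nu)^{1/4}+C\Xi^{\zeta_0}/\eta .
$$
For $\eta=\nu^{1/5}\Xi^{4\zeta_0/5}$, the right side is at most $\Upsilon:=C\nu^{-1/5}\Xi^{\zeta_0/5}$.

Use the same permutations for $Z$ and $Z^0$. Their p-values then satisfy $\mathbb E|U-U^0|\le\Upsilon$, whatever the value of $B$. Since $U^0$ is a valid p-value,
$$
\mathbb P(U\le\alpha)\le\mathbb P(U^0\le\alpha+\sqrt\Upsilon)+\sqrt\Upsilon\le\alpha+2\sqrt\Upsilon.
$$
This proves the theorem with $\zeta=\zeta_0/10$. ∎

## C Proof of Theorem 2

Let $e_1,e_2$ be the first two Rademacher functions on $[0,1]$. Fix $b\in(0,1)$ with $1-\chi b^2>\sqrt\omega$. For large $n$, set
$$
x^2=\frac{2\log n}{\sqrt\omega\,\chi b^2},\qquad p=1+\frac{xe_2}{\sqrt N},\qquad q=1-\frac{xe_2}{\sqrt N}.
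$$
Let $f$ have independent signs, with means $be_2$, on the dyadic intervals of level $\lceil3\log_2n\rceil$. The prior draws $k_f$ with probability $1/n$, and $k_{e_1}$ otherwise. Then $\nu\ge1/2$ and $\delta\to0$.

**The KL condition fails.** The kernel $k_{e_1}$ has zero MMD, while
$$
\omega\lambda_*\mathrm{MMD}^2_{k_f}=\sqrt\omega\,(\log n)\,\langle f,e_2\rangle^2/b^2 .
$$
By Hoeffding's inequality, $|\langle f,e_2\rangle-b|\le1/n$ except with probability $2e^{-n/2}$. Hence
$$
e^{\Lambda(\omega\lambda_*)}\le1+n^{\sqrt\omega-1+o(1)}+2e^{-n/2}n^{1/b^2}\to1.
$$

**The test is powerful.** With probability tending to one, the observations occupy distinct intervals and
$$S:=\sum_a\varepsilon_ae_2(Z_a)=(1+o(1))\,x\sqrt N.$$
The second assertion follows from Chebyshev's inequality. On this event, averaging (3) over $f$ gives
$$
F\ge\frac{e^{-\theta_n}}n\,\mathbb E_{\gamma\sim\mathcal N(0,\theta_n/N)}\exp\big(N\log\cosh\gamma+yS-N\log\cosh y\big),
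$$
where $y=\operatorname{artanh}(b\tanh\gamma)$.

Restrict to $\sqrt N\gamma\in[g,g+1]$, with $g=\chi bx\asymp\sqrt{\log n}$. This event has log-probability $-g^2/(2\theta)+o(\log n)$. On it, the exponent is $g^2/2+bgx-b^2g^2/2+o(\log n)$. Since $1/\theta-1=1/\chi$,
$$
\log F\ge-\log n+\frac{\chi b^2x^2}2(1-\chi b^2)+o(\log n)
=\Big(\frac{1-\chi b^2}{\sqrt\omega}-1+o(1)\Big)\log n\to\infty .
$$
Lemma 2 gives $\mathbb E_\sigma F(\sigma Z)\le C$, and Lemma 1 concludes the proof. ∎

## D Lower Bounds over Sobolev Balls

Take a compactly supported orthonormal wavelet $\psi$ with $\lceil s_+\rceil$ continuous derivatives (Daubechies, 1988). For Theorem 4, take $\lceil s\rceil$ derivatives instead. At each large level $j$, keep $I_j\asymp2^{jd}$ of the functions
$$\psi_{jl}(x)=2^{jd/2}\prod_{i=1}^d\psi(2^jx_i-l_i),$$
chosen with disjoint supports inside the cube.

These functions have mean zero and are orthonormal across $j$ and $l$. They satisfy $\|\psi_{jl}\|_1\asymp2^{-jd/2}$ and $\|\psi_{jl}\|_\infty\asymp2^{jd/2}$. A function $f$ in the level-$j$ span has Sobolev seminorm at most $C2^{js}\|f\|_2$. This follows from disjointness at the top integer order, and then by interpolation.

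All our alternatives are $p=1+f$ and $q=1-f$, with $f$ at one level, $\|f\|_2=c_02^{-js}$ and $\|f\|_\infty\to0$. For a small constant $c_0$ and large $n$, they belong to $\mathcal S_s$. We take $\mu$ uniform. Bessel's inequality, applied to each coordinate of $\phi_k$, gives
$$
\sum_{j,l}\Big\|\int\phi_k\psi_{jl}\Big\|^2\le1.\tag{5}
$$

### D.1 Lower Bound in Theorem 3(a)

Suppose first that $\nu=0$. Testing against a countable dense set of functions $e$ shows that $\phi_k$ is almost everywhere constant for $\pi$-almost every $k$. All permuted statistics then coincide almost surely, and the test never rejects. We may therefore assume $\nu>0$.

Define $s_j$ by $2^{j(2s_j+d)}=n/\ell_n$. There are $J\asymp\log n$ levels with $s_j\in[s_-,s_+]$. Choose $j$ uniformly among them, then $l$ uniformly, and put $f=c_02^{-js_j}\psi_{jl}$. Then $\|p-q\|_2=2c_0r_{\rm slow}(s_j)$. Also $\|f\|_\infty\to0$, because $s_->d/2$.

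Let $y_{jl}(k)=2^{jd}\|\int\phi_k\psi_{jl}\|^2$. The bound on $\|\psi_{jl}\|_1$ gives $y_{jl}(k)\le C_0$, and (5) gives $\mathbb E_{j,l}\,y_{jl}(k)\le C/J$. Moreover,
$$2\lambda_*\mathrm{MMD}_k^2=2\chi c_0^2\,\ell_n\,y_{jl}(k).$$
Take $c_0$ small enough that $2\chi c_0^2C_0\le1/2$. By convexity of the exponential,
$$
e^{2\lambda_*\mathrm{MMD}_k^2}-1\le\frac{y_{jl}(k)}{C_0}\sqrt{\log n}.
$$
Averaging over $k$, $j$ and $l$ yields an alternative with $\Lambda(2\lambda_*)\le C/\sqrt{\log n}$. Since $\delta\to0$, Theorem 1 bounds its power by $\alpha+o(1)$. ∎

### D.2 Proof of Theorem 4

Choose $j$ with $2^{j(2s+d)}\asymp n^{1+\epsilon}$. For independent fair signs $\eta_l$, let
$$
f=c_02^{-js}I_j^{-1/2}\sum_l\eta_l\psi_{jl}.\tag{6}
$$
Both $\|f\|_1$ and $\|f\|_\infty$ are of order $2^{-js}$.

For each $k$, we can write $2\lambda_*\mathrm{MMD}_k^2=\|\sum_l\eta_lv_l\|^2$, where $\sum_l\|v_l\|^2\le Cn^{-\epsilon}$ by (5). Let $g$ be a centred Gaussian vector whose covariance is the Gram matrix of the $v_l$. Then
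$$
\mathbb E_\eta e^{\|\sum_l\eta_lv_l\|^2}=\mathbb E\prod_l\cosh(\sqrt2g_l)\le\mathbb Ee^{\|g\|^2}\le\Big(1-2\sum_l\|v_l\|^2\Big)^{-1/2}.
$$
Averaging over $k\sim\pi_n$ gives a choice of signs with $\Lambda(2\lambda_*)\le Cn^{-\epsilon}$. Both $\Lambda$ and $\delta$ are polynomially small, whereas $\nu=n^{-o(1)}$. Theorem 1 applies. ∎

### D.3 Lower Bound in Theorem 3(b)

This is the classical argument of Spokoiny (1996) and Ingster (2000), included for completeness.

Define $s_j$ by $2^{j(2s_j+d/2)}=n/\sqrt{\ell_n}$. Choose $j$ uniformly among the $J\asymp\log n$ levels with $s_j\in[s_-,s_+]$, and draw $f$ from (6) with $s=s_j$. Then $\|p-q\|_2=2c_0r_{\rm opt}(s_j)$.

Under the uniform null, the likelihood ratios of two such alternatives have inner product $(1+\langle f,f'\rangle)^N\le e^{N\langle f,f'\rangle}$. For different levels this equals one. For the same level, its expectation is at most
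$$
\exp\big(N^2\|f\|_2^4/(2I_j)\big)\le e^{Cc_0^4\ell_n}\le\sqrt{\log n}
$$
when $c_0$ is small. The chi-squared divergence of the mixture from the null is thus at most $\sqrt{\log n}/J\to0$. Every level-$\alpha$ test has average power at most $\alpha+o(1)$. ∎

## E Upper Bounds over Sobolev Balls

### E.1 Choice of Resolution

Let $r$ be the rate under consideration. Suppose $(p,q)\in\mathcal S_s$ and $\|p-q\|_2\ge C_1r$, with $C_1\ge6$. All limits below are uniform over these alternatives and over $s\in[s_-,s_+]$.

Take the least $j$ with $2^{-js}\le r$, and set $D=2^{jd}$. Then $j\asymp\log n$ and $D\asymp r^{-d/s}$. For a level-$j$ cell $Q$, write $x_Q=\int_Q(p-q)$, and let
$$
m=\mathrm{MMD}^2_{h_j}=\sum_Qx_Q^2,\qquad T=n\sqrt D\,m,\qquad H=\sum_{a\ne a'}h_j(Z_a,Z_{a'}).
$$

**Lemma 6.** *We have $m\ge C_1^2r^2/(4D)$ and $\mathbb EH\le8n^2/D$. If $T\to\infty$, then $M_{h_j}/m\to1$ in probability.*

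Approximation bounds of this kind for histograms appear in Arias-Castro et al. (2018).

**Proof.** Split $f=p-q$ into a part $f_1$ with frequencies at most $2^j$ and a remainder $f_2$. Then $\|f_2\|_2\le2^{-js}\le\|f\|_2/6$.

Let $\Pi$ average over the level-$j$ cubes of $\mathbb R^d$. The Poincaré constant of a cube is less than one third of its side, so
$$\|f_1-\Pi f_1\|_2\le2^{-j}\|\nabla f_1\|_2/3\le\|f\|_2/3.$$
Hence $\|\Pi f\|_2\ge\|f\|_2/2$. The first claim follows from $m=\|\Pi f\|_2^2/D$.

Each cell has probability at most $2/D$ under both distributions, which proves the second claim.

The standard U-statistic bound (BSG, Appendix E.2) controls $\mathrm{Var}\,M_k$ by $C/n$ times the variances of the first-order projections, plus $C/n^2$ times the largest second moment of $k$. Here these quantities are at most $2m/D$ and $2/D$. Therefore
$$
\frac{\mathrm{Var}\,M_{h_j}}{m^2}\le C\Big(\frac1{T\sqrt D}+\frac1{T^2}\Big)\to0. \qquad ∎
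$$

### E.2 Upper Bound in Theorem 3(a)

For $r=r_{\rm slow}$, Lemma 6 gives $nm\ge cC_1^2\ell_n$. With probability tending to one,
$$
\log F\ge\lambda m/2-\log(j(j+1))\ge(c\theta C_1^2-2)\ell_n-C,
$$
which diverges for large $C_1$.

Every histogram kernel is a mean of sign kernels, obtained by placing independent fair signs on its cells. Lemma 2 gives $\mathbb E_\sigma F(\sigma Z)\le C$. Apply Lemma 1. ∎

### E.3 Proof of Theorem 5

We first bound the permutation mean, using the pairing argument of Kim et al. (2022) and BSG. The statistic $M_k$ is an average, over matchings of the two samples, of paired U-statistics.

Under a uniform permutation, condition on the unordered pairs of one matching. Its paired statistic is then a quadratic form in independent fair signs. The symmetric matrix $A$ of this form has zero diagonal, and $\|A\|_{\rm F}^2\le4\widehat N_k/(n(n-1))$.

Such a form has moment generating function at most $e^{16t^2\|A\|_{\rm F}^2}$ when $|t|\,\|A\|_{\rm op}\le1/(4\sqrt2)$ (Rudelson and Vershynin, 2013; constants from BSG, Theorem 6). For $t=\lambda/\sqrt{\widehat N_k}$ we have $t\|A\|_{\rm F}\le\theta/\sqrt2\le1/(4\sqrt2)$. Jensen's inequality over matchings gives $\mathbb E_\sigma F_N(\sigma Z)\le e^{1/2}$.

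For $r=r_N$, Lemma 6 gives $T\ge cC_1^2\ell_n$. Since $\widehat N_{h_j}=H/(n(n-1))$, Markov's inequality gives $\widehat N_{h_j}\le32/(\beta D)$ with probability at least $1-\beta/2$. Thus, with probability at least $1-\beta/2-o(1)$,
$$
\log F_N\ge c\theta\sqrt\beta\,T-2\ell_n-C.
$$
This diverges for large $C_1$. Apply Lemma 1. ∎

### E.4 Upper Bound in Theorem 3(b)

For $r=r_{\rm opt}$ we have
$$T\ge cC_1^2\sqrt{\ell_n},\qquad n^c\le D\le Cn^{2/3}.$$
By Lemmas 1 and 2, it suffices to give a diverging lower bound on $F/z_n$ which holds with probability at least $1-\beta/2-o(1)$.

Let $N_Q$ be the number of observations in $Q$, and $S_Q$ the sum of their labels. For $y>0$, define
$$
L_Q(y)=\frac{\cosh(yS_Q)}{\cosh^{N_Q}y},\qquad L(y)=\prod_QL_Q(y).
$$

**Reduction to a Bayes factor.** Take $l=\lceil3\log_2n\rceil$ in the sign prior. With probability tending to one, the observations occupy distinct level-$(j+l)$ cells. On this event, averaging the product in (3) over step 3 of Definition 1 gives
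$$\prod_a\big(1+2^{-i}\varepsilon_a\eta(Z_a)\tanh\gamma\big).$$
Set $y=\operatorname{artanh}(2^{-i}|\tanh\gamma|)$. Averaging further over the pattern gives $L(y)$ in the first case of step 2, and $D^{-1}\sum_QL_Q(y)$ in the second.

Fix $b\in[1/n,N^{-1/4}/4]$. Whenever $|\tanh\gamma|\ge N^{-1/4}/4$, some $1\le i\le1+\log_2n$ satisfies $2^{-i}|\tanh\gamma|\in[b/2,b]$. In that case $y\in[b/2,2b]$.

The indices $(i,j,l)$ have prior mass at least $c(\log n)^{-6}$. By (2) and claim 3 of Lemma 2,
$$
\frac F{z_n}\ge\frac c{(\log n)^6}\ \inf_{y\in[b/2,\,2b]}\ \max\Big\{L(y),\ \frac1D\max_QL_Q(y)\Big\}.\tag{7}
$$
We choose $b$ according to whether the difference is spread out or concentrated. Both choices below are admissible for large $n$, since $D\le Cn^{2/3}$.

**Case 1: $\max_Qx_Q^2\le1/(n\sqrt D\log n)$.** Put $\Sigma_2=\sum_Q(S_Q^2-N_Q)$ and $\Sigma_4=\sum_QS_Q^4$. The bounds on $\log\cosh$ give
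$$\log L(y)\ge y^2\Sigma_2/2-y^4\Sigma_4/12.$$

By (1), $M_{h_j}=v_n\Sigma_2+u_nH$. Lemma 6 gives $\mathbb E[u_nH]/m\le C/(T\sqrt D)\to0$. Since $n^2v_n\to1$, it follows that $\Sigma_2\ge n^2m/2$ with probability tending to one.

Each $S_Q$ is a sum of $N$ independent variables in $\{-1,0,1\}$, each nonzero with probability at most $2/D$. Its mean is $nx_Q$. As $D\le n$, its fourth central moment is at most $Cn^2/D^2$. Therefore
$$
\mathbb E\Sigma_4\le\frac{Cn^2}D+8n^4\sum_Qx_Q^4\le\frac{Cn^2}D\Big(1+\frac T{\log n}\Big).
$$

Take $b^2=\sqrt{\ell_nD}/n$ and apply Markov's inequality to $\Sigma_4$. With probability at least $1-\beta/2-o(1)$, simultaneously for $y\in[b/2,2b]$,
$$
\log L(y)\ge\frac{\sqrt{\ell_n}\,T}{16}-\frac{C\ell_n}\beta\Big(1+\frac T{\log n}\Big)\ge\frac{\sqrt{\ell_n}\,T}{32}\ge7\ell_n .
$$
The last two inequalities hold when $C_1$ is large in terms of $\beta$ and $n$ is large. By (7), $F/z_n\ge c\log n$.

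**Case 2: some cell has $x_Q^2>1/(n\sqrt D\log n)$.** For this cell,
$$\frac{\mathrm{Var}\,S_Q}{(\mathbb ES_Q)^2}\le\frac{4\log n}{\sqrt D}\to0.$$
The mean and variance of $N_Q$ are at most $4n/D$, and $n/D\to\infty$. By Chebyshev's inequality, with probability tending to one,
$$
|S_Q|\ge\frac12\sqrt{\frac n{\sqrt D\log n}},\qquad N_Q\le\frac{8n}D .
$$
Take $b=D^{1/4}(\log n)^2/\sqrt n$. For all $y\in[b/2,2b]$,
$$
\log L_Q(y)\ge y|S_Q|-\log2-\frac{y^2N_Q}2\ge\frac{(\log n)^{3/2}}4-\log2-\frac{16(\log n)^4}{\sqrt D}.
$$
This dominates $\log D+6\ell_n$, so the right side of (7) diverges. The two cases cover every alternative, which completes the proof. ∎
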